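\documentclass[10pt,onecolumn,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\tf}{\mathbf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dle}{\mathrel{\dot\le}}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Short Proofs of SDoF Bounds for the Two-Receiver Wiretap Channel With Alternating CSIT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a three-antenna transmitter that serves two single-antenna receivers while a single-antenna eavesdropper listens. The channel state information at the transmitter (CSIT) about each terminal is perfect ($P$) or delayed ($D$), in an order chosen with the code. The fading is i.i.d.\ in time, with a density and a finite second moment. For equal shares of the states $PDD$ and $DPD$, Awan, Zaidi and Sezgin bounded the secure degrees of freedom (SDoF) by $16d_1+4d_2\le17$ and $4d_1+16d_2\le 17$, and achieved the sum $30/29$. We give short proofs of stronger bounds. We first prove their single-receiver formula $1-\lambda_{DD}/3$ from one entropy inequality. It gives $d_1,d_2\le5/6$, which already implies their outer bound. One six-slot scheme then achieves $(5/6,1/3)$, whose sum is $7/6$. This yields every point of their inner bound with $d_1,d_2\le5/6$. The remaining points are not achievable with equal shares, and we recover them when the shares are free.
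\end{abstract}

\section{Introduction}
A multi-antenna transmitter can steer a signal away from a terminal only if it knows the present channel to that terminal. Knowledge that arrives late has a different use: it tells the transmitter what each terminal has overheard. Maddah-Ali and Tse showed in~\cite{MAT} that this raises the degrees of freedom of the multi-input single-output (MISO) broadcast channel. In~\cite{TJSP}, Tandon \emph{et al.} let the type of CSIT change over time and found gains from coding across the types.

Both uses of CSIT also help with secrecy in the sense of Wyner~\cite{Wyner} and of Csisz\'ar and K\"orner~\cite{CK}. In~\cite{YKPS}, Yang \emph{et al.} proved that the MISO wiretap channel with delayed CSIT has $2/3$ SDoF. In~\cite{MTU}, Mukherjee \emph{et al.} found the SDoF region of the two-antenna broadcast channel with confidential messages and symmetrically alternating CSIT. Two receivers and an external eavesdropper were treated in~\cite{TPS} for delayed CSIT, and by Awan, Zaidi and Sezgin in~\cite{AZS} for alternating CSIT.

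This work concerns the main result of~\cite{AZS}. The CSIT of the eavesdropper is always delayed, and the two receivers take equal turns in supplying perfect CSIT. Theorem~5 of~\cite{AZS} states the outer bound
\begin{equation}\label{old-outer}
16d_1+4d_2\le17,\qquad 4d_1+16d_2\le17,
\end{equation}
and Theorem~6 states the inner bound
\begin{equation}\label{old-inner}
15d_1+14d_2\le15,\qquad 14d_1+15d_2\le15.
\end{equation}
The proof of~\eqref{old-outer} rests on a lemma with eight entropy inequalities, three rate bounds and a Fourier--Motzkin elimination. The scheme for~\eqref{old-inner} has a dissemination phase and a secure multicast phase, and each phase calls a further scheme from~\cite{TJSP}.

Our contributions hold for i.i.d.\ fading with a density and a finite second moment. First, we observe that~\eqref{old-outer} needs no argument involving both receivers. Each receiver is delayed together with the eavesdropper half of the time. By the single-receiver formula of \cite[Theorem~1]{AZS}, its SDoF is therefore at most $5/6$, and $20\cdot\frac56<17$. The converse of that formula is deferred in~\cite{AZS} to a separate document. We prove the formula in full, from one inequality between two terminals.

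Second, we replace the two-phase construction by six explicit channel uses that achieve $(5/6,1/3)$. As in~\cite{AZS}, the scheme chooses the order of the states. Our bounds also show that~\eqref{old-inner} needs a correction. With equal shares of the two states, a point of~\eqref{old-inner} is achievable exactly when $d_1,d_2\le5/6$, so the corners $(1,0)$ and $(0,1)$ are not. All of~\eqref{old-inner} is achievable if the shares may vary. We do not treat the results of~\cite{AZS} on fixed states or on mutually confidential messages.

We next say what is taken from earlier work. The two rate estimates in our converse follow~\cite{YKPS}, and the formula $1-\lambda_{DD}/3$ for two antennas and symmetric shares is contained in~\cite{MTU}. Versions of our entropy inequality are known for i.i.d.\ channel vectors \cite[Lemma~1]{YKPS}, for Gaussian fading \cite[Proposition~4]{CYE}, and for linear codes \cite[Lemma~2]{LTA}. We prove it with a statistically equivalent virtual receiver, as in~\cite{MTU,AZS}. Our change is to redraw only one coordinate of the channel vector, so that one virtual receiver suffices for three antennas. The six-slot scheme combines known steps: artificial noise~\cite{GN}, its reuse as a key~\cite{YKPS,MTU}, repetition of the eavesdropper's observation~\cite{YKPS}, and forwarding an overheard signal together with a zero-forced symbol~\cite{TJSP}.

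Section~\ref{model} gives the model. Section~\ref{single} treats one receiver, Section~\ref{two} treats two, and Section~\ref{end} concludes. The only coding result that we quote without proof is the classical theorem for the memoryless wiretap channel.

\emph{Notations:} Vectors and matrices are in bold, $\tf e=[1\ 0\ 0]^{\mathrm T}$, and logarithms are to base two. For a set $T$ of slots, $y_T=(y_t)_{t\in T}$. We write $f\dle g$ if $f\le g+n\,o(\log P)+o(n)$, where the term $o(\log P)$ does not depend on $n$ and the term $o(n)$ is taken at fixed $P$.

\section{System Model and Definitions}\label{model}
Terminals 1 and 2 are the receivers, and terminal 3 is the eavesdropper. In slot $t\in\{1,\dots,n\}$, terminal $j$ observes
\begin{equation}
y_{j,t}=\tf h_{j,t}\tf x_t+n_{j,t},
\end{equation}
and we write $z_t=y_{3,t}$. The input $\tf x_t\in\mathbb C^3$ obeys $\sum_t\E\|\tf x_t\|^2\le nP$, and the noises are i.i.d.\ $\mathcal{CN}(0,1)$. Let $\tf S_t$ be the $3\times3$ matrix with rows $\tf h_{j,t}$.

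We take the matrices $\tf S_t$ to be i.i.d., with a density and with $\E\|\tf S_t\|^2<\infty$. The rows may be dependent and differently distributed. This makes precise the fast fading of~\cite{AZS}, where no law is specified beyond full rank and independence from the past. Some such condition is necessary: for a constant invertible matrix, zero-forcing achieves $(1,1)$ and~\eqref{old-outer} fails.

Each slot has a state in $\{P,D\}^3$. Its $j$-th letter is $P$ if the transmitter knows $\tf h_{j,t}$ in slot $t$, and $D$ if it learns $\tf h_{j,t}$ one slot later. State $\sigma$ occupies $n\lambda_\sigma+o(n)$ slots, in a deterministic order that is part of the code.

\begin{definition}
A code carries independent uniform messages $W_1,W_2$ of rates $R_1,R_2$. The input $\tf x_t$ is a function of the messages, private randomness, $\tf S^{t-1}$, and the rows of $\tf S_t$ marked $P$. Receiver $i$ estimates $W_i$ from $(y_i^n,\tf S^{n-1},\tf h_{i,n})$. The messages, private randomness, fading and noise are mutually independent.
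\end{definition}

\begin{definition}
A non-negative pair $(d_1,d_2)$ is achievable if there are rates with $\liminf_{P\to\infty}R_i(P)/\log P\ge d_i$ and, for each $P$, codes of these rates whose error probabilities and leakage $\frac1nI(W_1,W_2;z^n,\tf S^n)$ vanish as $n\to\infty$.
\end{definition}

Our schemes are linear. In a \emph{linear scheme} of length $m$, the inputs $\tf x_1,\dots,\tf x_m$ are linear in two data vectors $\tf v\in\mathbb C^{m_1}$, $\tf w\in\mathbb C^{m_2}$ and an artificial noise vector $\tf u$. The coefficients depend only on the available CSIT of these $m$ slots and have finite second moments. A bar marks a noiseless output, $\bar y_{j,t}=\tf h_{j,t}\tf x_t$, which the transmitter can compute after slot $t$. The noiseless outputs of the eavesdropper have the form
\[
\bar{\tf z}=\tf A_1\tf v+\tf A_2\tf w+\tf B\tf u .
\]
The following standard reduction (compare \cite[Section~4.1]{MTU}) lets us check a scheme by counting dimensions.

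\begin{lemma}\label{linear}
Suppose that, almost surely, $\tf v$ is a linear function of $\bar y_1^m$ and $\tf w$ is a linear function of $\bar y_2^m$, with coefficients depending on $\tf S^m$, and that
\begin{equation}\label{rank}
\rank[\tf A_1\ \tf A_2\ \tf B]=\rank\tf B .
\end{equation}
Then $(m_1/m,m_2/m)$ is achievable, with the state shares of the scheme.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app-linear}.
\end{IEEEproof}

In the schemes, $\tf N_{j,t}$ is a $3\times2$ matrix, determined by $\tf h_{j,t}$, whose columns form an orthonormal basis of the kernel of $\tf h_{j,t}$. Its first column is $\tf b_{j,t}$. Since $\tf S_t$ has a density, almost surely all its minors are nonzero and $\tf h_{i,t}\tf b_{j,t}\ne0$ for $i\ne j$. We use these facts without further mention.

\section{SDoF of a Single Receiver With Alternating CSIT}\label{single}
Let $\mu_i$ be the share of slots in which receiver $i$ and the eavesdropper are both delayed. Thus $\mu_1=\lambda_{DPD}+\lambda_{DDD}$ and $\mu_2=\lambda_{PDD}+\lambda_{DDD}$.

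\begin{theorem}\label{thm-single}
In the model of Section~\ref{model}, with any shares of the eight states, the largest value of $d_i$ in an achievable pair is
\begin{equation}
1-\frac{\mu_i}{3}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app-single}.
\end{IEEEproof}

\begin{remark}
The $(3,1,1)$ wiretap channel is the case in which receiver 2 has no message and an independent channel. There $\mu_1=\lambda_{DD}$, and we obtain \cite[Theorem~1]{AZS}.
\end{remark}

\section{SDoF of Two Receivers With Alternating CSIT}\label{two}
\subsection{Outer Bound}
\begin{theorem}\label{thm-outer}
In the model of Section~\ref{model} with $\lambda_{PDD}=\lambda_{DPD}=\frac12$, every achievable pair satisfies $d_1,d_2\le\frac56$. In particular, it satisfies~\eqref{old-outer}.
\end{theorem}
\begin{IEEEproof}
Here $\mu_1=\mu_2=\frac12$, so Theorem~\ref{thm-single} gives $d_i\le\frac56$. Both left-hand sides in~\eqref{old-outer} are then at most $\frac{50}{3}<17$.
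\end{IEEEproof}

\subsection{Inner Bound}
\begin{theorem}\label{thm-inner}
In the model of Section~\ref{model} with $\lambda_{PDD}=\lambda_{DPD}=\frac12$, every non-negative pair with
\begin{equation}\label{new-inner}
d_1\le\tfrac56,\qquad d_2\le\tfrac56,\qquad d_1+d_2\le\tfrac76
\end{equation}
is achievable. Hence a non-negative pair in~\eqref{old-inner} is achievable if and only if $d_1,d_2\le\frac56$. If the shares of $PDD$ and $DPD$ may instead depend on the pair, every non-negative pair in~\eqref{old-inner} is achievable.
\end{theorem}
\begin{IEEEproof}
The scheme of Section~\ref{scheme} achieves $(\frac56,\frac13)$ with equal shares, and exchanging the receivers gives $(\frac13,\frac56)$. Time sharing and lowering the rates give~\eqref{new-inner}. Adding the two inequalities in~\eqref{old-inner} gives $d_1+d_2\le\frac{30}{29}<\frac76$. With Theorem~\ref{thm-outer}, this proves the second claim.

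The nonzero vertices of~\eqref{old-inner} are $(\frac{15}{29},\frac{15}{29})$, $(1,0)$ and $(0,1)$. The first lies in~\eqref{new-inner}. Theorem~\ref{thm-single} gives the other two, with $\lambda_{PDD}=1$ and $\lambda_{DPD}=1$ respectively. Time sharing proves the last claim.
\end{IEEEproof}

\subsection{$S^{7/6}$ --- A Six-Slot Scheme for the $PDD$ and $DPD$ States}\label{scheme}
We send $v_1,\dots,v_5$ to receiver 1 and $w_1,w_2$ to receiver 2, with artificial noise $\tf u_1,\tf u_2,\tf u_3\in\mathbb C^2$. The observations $k_1=\bar y_{1,1}$ and $k_2=\bar y_{2,2}$ serve as keys.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|l|c|c}
$t$ & State & Input $\tf x_t$ & Receiver 1 learns & Receiver 2 learns\\ \hline
1 & $DPD$ & $\tf e\,w_1+\tf N_{2,1}\tf u_1$ & $k_1$ & $w_1$\\
2 & $PDD$ & $\tf e\,v_1+\tf N_{1,2}\tf u_2$ & $v_1$ & $k_2$\\
3 & $DPD$ & $[\,v_2+k_1\ \ v_3\ \ v_4\,]^{\mathrm T}$ & $\bar y_{1,3}$ & $\bar y_{2,3}$\\
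4 & $PDD$ & $\tf e\,\bar y_{2,3}+\tf b_{1,4}(w_2+k_2)$ & $\bar y_{2,3}$ & $w_2$\\
5 & $DPD$ & $\tf e\,\bar z_3$ & $\bar z_3$ & \\
6 & $PDD$ & $\tf e\,v_5+\tf N_{1,6}\tf u_3$ & $v_5$ &
\end{tabular}
\end{center}
Each coefficient is a sum of products of bounded terms and channel entries from distinct slots, so it has a finite second moment.

In slots 1, 2, 4 and 6, the receiver marked $P$ sees only the term along $\tf e$. In slot 4, receiver 2 cancels $\bar y_{2,3}$ and $k_2$, which it already has, and obtains $w_2$. After slot 5, receiver 1 has $[\bar y_{1,3}\ \bar y_{2,3}\ \bar z_3]^{\mathrm T}=\tf S_3\tf x_3$. It inverts $\tf S_3$ and subtracts $k_1$ to obtain $v_2,v_3,v_4$.

\emph{\textbf{Security Analysis.}} Since $\bar z_5$ is a multiple of $\bar z_3$, the left side of~\eqref{rank} is at most 5. Now set the data to zero. As $\tf S_1,\tf S_2,\tf S_6$ are invertible, the maps
\[
\tf u_1\mapsto(\bar z_1,k_1),\qquad \tf u_2\mapsto(\bar z_2,k_2),\qquad \tf u_3\mapsto\bar z_6
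\]
are onto. Also, $\bar z_3$ is a nonzero multiple of $k_1$, and $\bar z_4$ is a nonzero multiple of $k_2$ plus a multiple of $k_1$. So $(\bar z_1,\bar z_2,\bar z_3,\bar z_4,\bar z_6)$ ranges over $\mathbb C^5$, and $\rank\tf B=5$. By Lemma~\ref{linear}, $(\frac56,\frac13)$ is achievable.

\begin{remark}\label{four}
Setting $v_4=0$ and stopping after slot 4 achieves $(\frac34,\frac12)$, again with equal shares. Indeed, $\bar y_{1,3}$ and $\bar y_{2,3}$ then determine $\tf x_3$, and $\tf B$ has full row rank 4.
\end{remark}

\section{Conclusion}\label{end}
For equal shares of $PDD$ and $DPD$, the outer bound of~\cite{AZS} follows from the limit $5/6$ on each receiver. One six-slot scheme attains this limit and gives all of the inner bound of~\cite{AZS} that is compatible with it. By Remarks~\ref{four} and~\ref{sum}, the same arguments place the sum SDoF between $5/4$ and $8/5$. We have not determined its exact value.

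\appendices
\section{Proof of Theorem~\ref{thm-single}}\label{app-single}
We start with two elementary facts.

\emph{Positivity.} The noise in an output is independent of the messages, the fading, the inputs and all other outputs. Given any of these, the output has entropy at least $\log\pi e>0$. In particular, adding outputs to the argument of an entropy cannot decrease it.

\emph{Power.} Let $P\ge1$ and $p_t=\E[\|\tf x_t\|^2\,|\,\tf S_t]$. Given the value of $\tf S_t$, an output in slot $t$ has second moment at most $1+\|\tf S_t\|^2p_t$. Its entropy is therefore at most
\begin{equation}\label{power}
\log P+\kappa_t,\qquad \kappa_t:=\log\big(\pi e(1+\|\tf S_t\|^2)(1+p_t/P)\big)>0 .
\end{equation}
By Jensen's inequality and the power constraint, $\sum_t\E\kappa_t\le Cn$ with $C$ depending only on the fading law. Hence $h(y_{j,T}|\tf S^n)\dle|T|\log P$ for every $j$ and $T$.

\begin{lemma}\label{ratio}
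Let $a\ne b$ be terminals, let $a$ be delayed in every slot of $T$, and let $U$ be a message or a constant. Then
\[
h(y_{a,T},y_{b,T}|U,\tf S^n)\dle 2h(y_{a,T}|U,\tf S^n).
\]
\end{lemma}
\begin{IEEEproof}
Fix $t\in T$. Let $\Omega_t$ consist of $U$, $\tf S^{t-1}$ and the outputs of $a$ and $b$ in the earlier slots of $T$. Drop the index $t$ and write
\[
\tf h_a=\tf h^\perp+\alpha\tf h_b,\qquad \tf h^\perp\perp\tf h_b .
\]
Let $F$ consist of $\tf h^\perp$ and the two rows of $\tf S$ other than $\tf h_a$, so that $\tf S$ and $(F,\alpha)$ determine each other. Since $a$ is delayed, $(\tf x,\Omega)$ is a function of $F$ and of variables independent of $\tf S$. Hence $\alpha$ is independent of $(\tf x,\Omega)$ given $F$.

Draw $\tilde\alpha$ from the law of $\alpha$ given $F$, independently of everything else given $F$. With fresh noise $\tilde n\sim\mathcal{CN}(0,1)$, define the virtual output
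\[
\tilde y=(\tf h^\perp+\tilde\alpha\tf h_b)\tf x+\tilde n .
\]
Then $(\tilde y,\Omega,F,\tilde\alpha)$ has the same law as $(y_a,\Omega,F,\alpha)$. Since $\tf S$ has a density, so does $\alpha$ given $F$. Thus $c=\tilde\alpha-\alpha$ is almost surely nonzero, and
\begin{equation}\label{identity}
y_b-\frac{\tilde y-y_a}{c}=n_b-\frac{\tilde n-n_a}{c}.
\end{equation}
Put $\delta(P)=\E\min\{\log(\pi e(1+2/|c|^2)),\log P\}$. This depends on neither $t$ nor the code, and it is $o(\log P)$ by bounded convergence. Now
\begin{align}
h(y_b|y_a,\Omega,\tf S)
&\overset{(a)}{\le}h(\tilde y,y_b|y_a,\Omega,\tf S,\tilde\alpha)\notag\\
&\overset{(b)}{\le}h(\tilde y|\Omega,F,\tilde\alpha)+h(y_b|y_a,\tilde y,\tf S,\tilde\alpha)\notag\\
&\overset{(c)}{\le}h(y_a|\Omega,\tf S)+\delta(P)+\E\kappa_t .\label{slot}
\end{align}
Step $(a)$ uses the conditional independence of $\tilde\alpha$, and positivity for $\tilde y$. Step $(b)$ is the chain rule with some conditions dropped. In $(c)$, the first terms agree by the equality of laws. The second term is bounded, for each value of $(\tf S,\tilde\alpha)$, by the better of~\eqref{power} and~\eqref{identity}.

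Later fading matrices are independent of everything up to slot $t$. The chain rule and~\eqref{slot} therefore give
\[
h(y_{a,T},y_{b,T}|U,\tf S^n)=\sum_{t\in T}h(y_{a,t},y_{b,t}|\Omega_t,\tf S_t)
\dle2\sum_{t\in T}h(y_{a,t}|\Omega_t,\tf S_t)\le2h(y_{a,T}|U,\tf S^n),
\]
where the last step drops the past outputs of $b$ from the condition.
\end{IEEEproof}

\vspace{.5em}
\emph{\textbf{Achievability.}} By symmetry, take $i=1$. We apply Lemma~\ref{linear} with $m_2=0$ in three cases.
\begin{enumerate}
\item If receiver 1 is marked $P$, send $\tf x_1=\tf e\,v+\tf N_{1,1}\tf u$. Receiver 1 obtains $v$, and $\tf B=\tf h_{3,1}\tf N_{1,1}\ne0$.
\item If receiver 1 is delayed and the eavesdropper is marked $P$, send $\tf x_1=\tf b_{3,1}v$. Receiver 1 obtains $v$, and $\bar z_1=0$.
\item If both are delayed, use the scheme of~\cite{YKPS}: $\tf x_1=\tf u$, $\tf x_2=[\,v_1+\bar y_{1,1}\ \ v_2\ \ 0\,]^{\mathrm T}$ and $\tf x_3=\tf e\,\bar z_2$. Receiver 1 finds $\tf x_2$ from $(\bar y_{1,2},\bar z_2)$ and subtracts $\bar y_{1,1}$. Both ranks in~\eqref{rank} equal 2, since $\bar z_3$ is a multiple of $\bar z_2$ and $\tf u\mapsto(\bar z_1,\bar y_{1,1})$ is onto.
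\end{enumerate}
Time sharing achieves $d_1=(1-\mu_1)+\frac23\mu_1=1-\mu_1/3$.

\vspace{.5em}
\emph{\textbf{Converse Proof.}} All entropies and mutual informations below are conditioned on $\tf S^n$. Secrecy gives $I(W_i;z_T)=o(n)$ for every $T$. If the eavesdropper is delayed on $T$, then
\begin{align}
nR_i&\dle I(W_i;y_i^n,z_T)-I(W_i;z_T)&&\text{(Fano, secrecy)}\notag\\
&\le h(y_i^n|z_T)&&\text{(positivity)}\notag\\
&\dle(n-|T|)\log P+h(y_{i,T}|z_T)&&\text{(power)}\notag\\
&\dle(n-|T|)\log P+h(z_T).&&\text{(Lemma~\ref{ratio}, $a=3$)}\label{first}
\end{align}
If receiver $i$ is delayed on $T$, then
\begin{align}
h(z_T)&\dle h(y_{i,T},z_T|W_i)&&\text{(secrecy, positivity)}\notag\\
&\dle2h(y_{i,T}|W_i)&&\text{(Lemma~\ref{ratio}, $a=i$)}\notag\\
&\le2h(y_i^n)-2I(W_i;y_i^n)&&\text{(positivity)}\notag\\
&\dle2n(\log P-R_i).&&\text{(power, Fano)}\label{second}
\end{align}
Let $T$ be the set of slots in which both are delayed. Substituting~\eqref{second} into~\eqref{first} gives $3nR_i\dle(3n-|T|)\log P$. Divide by $3n\log P$, let $n\to\infty$, and then let $P\to\infty$. This gives $d_i\le1-\mu_i/3$ and completes the proof.

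\begin{remark}\label{sum}
The same estimates give a joint bound when $\lambda_{PDD}=\lambda_{DPD}=\frac12$. Taking all slots in~\eqref{first} gives $nR_i\dle h(z^n)$. Split $z^n$ by state, and apply~\eqref{second} to receiver 1 on the $DPD$ slots and to receiver 2 on the $PDD$ slots. We get $d_i\le4-2d_1-2d_2$ for $i=1,2$, and so $d_1+d_2\le\frac85$.
\end{remark}

\begin{remark}
Theorems~\ref{thm-single}--\ref{thm-inner} remain true if the density is replaced by the assumption of~\cite{YKPS} that the rows of $\tf S_t$ are i.i.d.\ and almost surely linearly independent. The converse uses Lemma~\ref{ratio} only when $a$ and $b$ are both delayed. Exchanging their rows then gives $h(y_b|\Omega,\tf S)=h(y_a|\Omega,\tf S)$, which implies~\eqref{slot}. Also, each row almost surely avoids any fixed proper subspace, since otherwise all three rows would lie in it with positive probability. This gives the non-vanishing conditions used in the schemes.
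\end{remark}

\section{Proof of Lemma~\ref{linear}}\label{app-linear}
We use the wiretap coding theorem~\cite{CK}, in the form for general alphabets with a cost constraint \cite[Corollary~2]{BL}. For a memoryless channel $X\to(Y,Z)$ and an input law with $\E\|X\|^2<\Gamma$, every positive rate below $I(X;Y)-I(X;Z)$ is attained with vanishing error probability, vanishing leakage per channel use, and average input power at most $\Gamma$.

Repeat the scheme over $L$ blocks, with fresh $\tf u\sim\mathcal{CN}(\tf 0,\rho\tf I)$ in each, where $\rho=\varepsilon P$. Append one idle slot, so that the receivers learn the fading of all blocks. Write $\tf S$ for the fading in one block. Applied to the noisy outputs, the linear map of receiver 1 returns $\tf v+\tf M\tf n_1$, where $\tf M=\tf M(\tf S)$ has full row rank. Consider the memoryless wiretap channel
\[
X=\tf v,\qquad Y=(\tf v+\tf M\tf n_1,\tf S),\qquad Z=(\tf A_1\tf v+\tf B\tf u+\tf n_3,\tf S),
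\]
which does not involve $\tf w$. Let $\Phi(\tf G)=\E\log\det(\tf I+\rho\,\tf G\tf G^\dagger)$. For $\tf v\sim\mathcal{CN}(\tf 0,\rho\tf I)$,
\begin{align*}
I(X;Y)&=\Phi\big((\tf M\tf M^\dagger)^{-1/2}\big)\ge m_1\log P-o(\log P),\\
I(X;Z)&=\Phi([\tf A_1\ \tf B])-\Phi(\tf B)=o(\log P).
\end{align*}
Both estimates rest on the pointwise limit $\log\det(\tf I+\rho\,\tf G\tf G^\dagger)/\log\rho\to\rank\tf G$. The first uses Fatou's lemma. The second uses~\eqref{rank} and dominated convergence, with the integrable bound $m(1+\log(1+\|\tf G\|^2))$ for $\rho\ge2$.

A wiretap code therefore maps $W_1$ to $\tf v^L$ at $m_1\log P-o(\log P)$ bits per block. In the same way, an independent code maps $W_2$ to $\tf w^L$ at $m_2\log P-o(\log P)$ bits per block. All symbols have average power $O(\rho)$ and are independent of the coefficients, which have finite second moments. So a small fixed $\varepsilon$ meets the power constraint. Finally, by independence of the two encoders,
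\[
I(W_1,W_2;z^n|\tf S^n)\le I(W_1;z^n|\tf w^L,\tf S^n)+I(W_2;z^n|W_1,\tf v^L,\tf S^n).
\]
Once the contribution of the known codeword is subtracted from $z^n$, each term on the right is the leakage of one wiretap code. Both are $o(n)$, which proves the lemma.

\end{document}
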